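\documentclass[11pt]{article}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Mind the Newcomers:\\ Tight Bounds on Smart Mining by Small Miners Who Break Even}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we ask how far the smart and smarter mining strategies of Goren and Spiegelman can go when miners are free to join and leave. In their analysis, a miner gains from idling only if its share of the mining power exceeds the share $y$ of fixed costs in its total costs. We show, in the same model, that for every $0<y<3-2\sqrt2\approx17.2\%$, arbitrarily small miners with fixed-cost shares at least $y$ can idle every other epoch in an exact Nash equilibrium. All miners break even, and no newcomer with their hardware can profit. The fraction of the power that stays active can be any $r$ with $y<r(1-r)/(1+r)$. For $y=10\%$, the coin can run on $13\%$ of its power for $98\%$ of the time.

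We then prove that this curve is the limit. Fix $y$, and take any Nash equilibrium in predetermined schedules, periodic or not, of sufficiently small miners who cover their costs and have fixed-cost shares at least $y$. Then the lowest power level that recurs with positive frequency is either the full power, or satisfies the same inequality up to an error linear in the size of the largest miner.
\end{abstract}

\section{Introduction}

A proof of work (PoW) coin is protected by the machines that are running, which may be fewer than the machines that its miners own. A machine has a fixed cost, paid at all times, and a variable cost, paid only while it hashes. The coin sets the difficulty of each epoch from the power used in the previous one. So a miner who switches off saves electricity now, and makes the next epoch cheaper.

Goren and Spiegelman~\cite{GS} turned this into two strategies. A \emph{smart} miner is idle in every other epoch, and a \emph{smarter} miner is partly idle. Both create alternating low revenue epochs (LREs) and high revenue epochs (HREs). Let $x$ be the miner's share of the power and $y$ the share of fixed costs in its total costs. Starting from a state in which honest mining just breaks even, they show that smart mining pays when $y<x(1-x)$. Their formula for smarter mining with idle share $\Delta$ gives the condition $y<x(1-\Delta)$. Either way the miner needs $x>y$, which suggests that a coin with small miners is safe. They also argue informally that miners who join for the HREs weaken the coin further, but do not determine where this can end.

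We determine it for small miners. The idea is to impose the break-even condition on the way miners actually mine, where \cite{GS} imposes it on honest mining. A coin can then carry more hardware than honest mining could pay for. When all of it runs, the difficulty becomes so high that mining is worth about its electricity, and many machines stop. This causes an easy epoch, whose profit pays the fixed costs. No miner needs to be large enough to move the difficulty noticeably on its own. The outcome is governed by the function
\[
Y(r)\triangleq\frac{r(1-r)}{1+r},\qquad
y^*\triangleq\max_{0\le r\le1}Y(r)=Y(\sqrt2-1)=3-2\sqrt2 .
\]

Our first result is a construction. Whenever $0<y<Y(r)$, there is an exact zero-profit equilibrium of arbitrarily small miners, with fixed-cost shares at least $y$, in which only a fraction $r$ of the power is active in LREs (Theorem~\ref{thm:smart}). It uses two kinds of hardware, and no newcomer of any size gains from either kind. With smarter mining, identical miners suffice (Theorem~\ref{thm:smarter}). For comparison, the example in \cite{GS} for $y=15\%$ needs a miner with $20\%$ of the power, and opens the coin to a $41\%$ attack. For the same $y$, our example needs no large miner and opens it to a $13\%$ attack.

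Our main result is a matching bound (Theorem~\ref{thm:main}). Fix $y$, and let every miner have a fixed-cost share at least $y$ and at most a small fraction $\delta$ of the power. Sizes and costs are otherwise arbitrary, and each miner chooses an arbitrary infinite schedule in advance. In every equilibrium in which all miners cover their costs, the lowest power level $\sigma$ that recurs with positive frequency satisfies
\[
\sigma=1\qquad\text{or}\qquad y\le Y(\sigma)+O(\delta).
\]
Hence $y^*$ is the sharp threshold for idling by small miners. Moreover, the second case occurs exactly when the coin is overcrowded, in the sense that some miner would lose money if all mined honestly. This makes precise the warning of \cite{GS} about new miners.

Several works study rational idling. Fiat et al.~\cite{FKKP} found the same incentive as \cite{GS} at about the same time. They solve the game in which hash rates are held constant. When rates may vary and the miners are not very few, they show that pure equilibria, if there are any, have miners quitting and restarting. We bound how deep such swings can be when small miners must also pay for their hardware. Noda et al.~\cite{NOH} show that Bitcoin's rule can fail to stabilize the block rate when the hash supply is elastic. The feedback behind our cycles is the one they study. What we add is which cycles can finance their own hardware, and that finitely many far-sighted miners can sustain those cycles and no deeper ones.

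Free entry of miners is modeled by Prat and Walter~\cite{PW}. A different kind of idling, in which miners wait for fees after each block, is studied in \cite{CKWN,TE,KS,KA}. The closest of these to our work is that of K{\i}l{\i}\c{c} and Akar~\cite{KA}, who show that capital costs limit such gaps under free entry of infinitesimal miners. Our rewards are constant, and our bound covers non-stationary play by strategic miners. The two kinds of hardware in our first construction are borrowed from peak-load pricing~\cite{CK}.

Section~\ref{sec:pow} recalls the relevant parts of PoW, and Section~\ref{sec:model} gives the model. Section~\ref{sec:rational} constructs the equilibria. Section~\ref{sec:security} proves the bound for all equilibria, and Section~\ref{sec:disc} discusses its scope.

\section{Proof of work overview}\label{sec:pow}

Miners create blocks by repeated hashing, and each miner's expected share of the blocks is its share of the active power. Three features of Bitcoin~\cite{Nak} matter here.
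\begin{itemize}
\item An epoch has a fixed number of blocks, so it pays the same reward however long it lasts.
\item After each epoch, the difficulty is reset so that the next epoch has the target length if the active power stays the same.
\item A party that controls most of the \emph{active} power can rewrite the chain. If a fraction $r$ of the machines is running, just over $r/2$ of all machines can be enough.
\end{itemize}
Like \cite{GS}, we replace random quantities by their expectations and omit the cap on a single difficulty change.

\section{Model and Definitions}\label{sec:model}

We use the model of \cite{GS}, in units where the total power $M$, the target epoch length and the reward per epoch all equal $1$. Miner $i\in\{1,\dots,n\}$ has power $x_i>0$, with $\sum_i x_i=1$. It pays $v_i\ge0$ per hash and a fixed cost $f_ix_i>0$ per time unit. Its \emph{fixed-cost share} is $y_i\triangleq f_i/(f_i+v_i)$.

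A strategy is a \emph{schedule}, which specifies the power $z_i[k]\in[0,x_i]$ used in each epoch $k\ge1$. The miner is \emph{active} in epoch $k$ if $z_i[k]>0$, and \emph{full} if $z_i[k]=x_i$. An honest miner is always full. Let $h_k\triangleq\sum_i z_i[k]$ and $h_0\triangleq1$. By the difficulty rule, epoch $k$ consists of $h_{k-1}$ hashes. Its length, the share of miner $i$ in it, and that miner's profit before fixed costs are therefore
\[
t_k=\frac{h_{k-1}}{h_k},\qquad s_i[k]=\frac{z_i[k]}{h_k},\qquad \pi_i[k]=s_i[k]\,(1-v_ih_{k-1}).
\]
The \emph{operating rate} of the miner is
\begin{equation}\label{eq:rate}
g_i\triangleq\lim_{K\to\infty}\frac{\sum_{k\le K}\pi_i[k]}{\sum_{k\le K}t_k},
\end{equation}
and its utility is $g_i-f_ix_i$. If some $h_k$ is $0$, the coin halts and all operating rates are $0$.

A profile of schedules is an \emph{equilibrium} if the limits \eqref{eq:rate} exist and no miner can obtain a higher rate by changing its schedule. Deviations are valued by the upper limit in \eqref{eq:rate}. An equilibrium is \emph{viable} if all utilities are nonnegative, so that nobody prefers to leave. It is \emph{zero-profit} if all utilities are $0$. A \emph{newcomer} is an extra miner, with power $\mu>0$ and costs $(f,v)$ in the same units, who joins while the others keep their schedules. It \emph{gains} if some schedule gives it an upper limit greater than $f\mu$.

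The calibration in \cite{GS} is $f_i+v_i=1$ for all $i$. We do not impose it, and we call the coin \emph{overcrowded} if $f_i+v_i>1$ for some $i$. If all miners have the same costs, then $f+v=M/M^*$, where $M^*$ is the total power at which honest mining breaks even.

A set of epochs is \emph{negligible} if it contains $o(K)$ of the first $K$ epochs. Since utilities are long-run averages, our measure of security ignores such sets. The \emph{security level} of a profile is
\[
\sigma\triangleq\sup\{q:\ \text{the set of epochs with } h_k<q\text{ is negligible}\}.
\]
Finally, for $0<y<y^*$, the equation $Y(r)=y$ reads $r^2-(1-y)r+y=0$. Its roots are
\[
r_\pm(y)\triangleq\tfrac12\Bigl(1-y\pm\sqrt{1-6y+y^2}\Bigr).
\]
We also use $G(r)\triangleq r(1-r)/(1+r^2)$, which satisfies $Y=G/(1+G)$.

\section{Rational Mining}\label{sec:rational}

In both constructions the active power is $r\in(0,1)$ in odd epochs and $1$ in even epochs. An odd epoch is an LRE: it lasts $1/r$ and pays $1$ per hash. An even epoch is an HRE: it lasts $r$ and pays $1/r$ per hash. We must rule out every deviation and every newcomer, so we first reduce both tasks to a calculation on two epochs.

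\paragraph{Arbitrary deviations.}
Consider a miner with power $\mu$ and variable cost $v$. Suppose the others supply power $B_k=B_L>0$ in odd epochs and $B_k=B_H>0$ in even ones. Fix a target rate $g\le v\min(B_L,B_H)$. As usual for ratio objectives~\cite{Din}, we charge the miner $g$ per time unit. If it uses power $p$ in every even epoch and $q$ in every odd one, its balance per cycle is
\[
W_g(p,q)\triangleq\frac pa(1-vb)+\frac qb(1-va)-g\Bigl(\frac ab+\frac ba\Bigr),
\qquad a=B_H+p,\quad b=B_L+q .
\]
For an arbitrary schedule,
\[
\pi[k]-gt_k=1-\frac{B_k}{h_k}-vh_{k-1}+(vB_k-g)\frac{h_{k-1}}{h_k}.
\]
Write $b_j=h_{2j-1}$ and $a_j=h_{2j}$, sum over $k\le2J$, and replace $a_0$ by $a_J$. Up to an error bounded independently of $J$, the sum is
\[
\sum_{j=1}^J\Bigl(2-\frac{B_L}{b_j}-\frac{B_H}{a_j}-va_j-vb_j\Bigr)
+(vB_L-g)\sum_{j=1}^J\frac{a_{j-1}}{b_j}+(vB_H-g)\sum_{j=1}^J\frac{b_j}{a_j}.
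\]
Now pair the $a$'s in increasing order with the $b$'s in decreasing order. By the rearrangement inequality, this one pairing maximizes both $\sum a/b$ and $\sum b/a$. Both coefficients are nonnegative, so the expression is at most a sum of $J$ values of $W_g$. The elapsed time tends to infinity, and we obtain the following.

\begin{lemma}\label{lem:two}
In this setting, if $g\le v\min(B_L,B_H)$ and $W_g\le0$ on $[0,\mu]^2$, then no schedule gives the miner a rate above $g$.
\end{lemma}

\paragraph{Newcomers.}
A newcomer faces $B_L=r$ and $B_H=1$. Assume $v(1+r)\ge1$. Expanding gives
\[
-ab\,W_{f\mu}(p,q)=D(p,q)+f\mu(p^2+q^2)+vpq(p+q),
\]
where
\[
D(p,q)\triangleq f\mu(1+r^2+2p+2rq)-pr(1-vr)+(v-1)q+2(v+vr-1)pq .
\]
The function $D$ is affine in each variable, so it is nonnegative on $[0,\mu]^2$ if it is nonnegative at the corners. In that case Lemma~\ref{lem:two} rules out a gain whenever $f\mu\le vr$. If $f\mu>vr$, we use the lemma with the smaller target $g=vr$. Since $a\ge1$,
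\begin{align*}
W_{vr}&=2-\frac rb-\frac1a-va-vb+v(1-r)\frac ba\\
&\le2-\Bigl(\frac1a+va\Bigr)-r\Bigl(\frac1b+vb\Bigr)\le2-2(1+r)\sqrt v\le0 .
\end{align*}

\begin{lemma}\label{lem:new}
Suppose the active power alternates between $r$ and $1$. A newcomer with $v(1+r)\ge1$ does not gain if $D\ge0$ at the four corners of $[0,\mu]^2$.
\end{lemma}

\subsection{Smart Mining}

Fix $r\in(0,1)$ and $0<y<Y(r)$. We use \emph{steady} miners, with $v=1-\eta$ and total power $r$, and \emph{smart} miners, with $v=1+\eta$ and total power $1-r$. Steady miners are always full. Smart miners are idle in LREs and full in HREs. The fixed cost of each kind is
\[
f(v)=\frac{r(1-vr)+(1-v)^+}{1+r^2},
\]
where $u^+=\max(u,0)$. As $\eta\to0$, both fixed-cost shares tend to $G(r)/(1+G(r))=Y(r)$. Fix $\eta>0$ so small that both are at least $y$, and that $(1+\eta)r<1\le(1-\eta)(1+r)$. Let every miner have power at most $\delta$. Constants in this subsection depend on $r$ and $\eta$.

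\paragraph{Profits.}
A miner with power $x$ earns $x(1-vr)$ in an HRE. A steady miner also earns $(x/r)(1-v)$ in an LRE. A cycle lasts $r+1/r$, so every miner's rate is exactly $g=f(v)x$.

\paragraph{Best responses.}
For this miner, $B_L\ge r-\delta$, $B_H\ge1-\delta$ and $g=O(\delta)$. So the condition on $g$ in Lemma~\ref{lem:two} holds for small $\delta$. On $[0,x]^2$ we have $a=1+O(\delta)$ and $b=r+O(\delta)$, and hence
\begin{equation}\label{eq:partials}
\frac{\partial W_g}{\partial p}=1-vr+O(\delta),\qquad
\frac{\partial W_g}{\partial q}=\frac{1-v}{r}+O(\delta).
\end{equation}
For small $\delta$ the first derivative is positive, and the second has the sign of $1-v$. Thus $W_g$ is maximized at the prescribed corner, where it equals $0$. No deviation helps.

\paragraph{Joining the coin.}
For a newcomer of either kind, substituting $f=f(v)$ gives
\[
D=(\mu-p)r(1-vr)+\bigl[\mu(1-v)^+-q(1-v)\bigr]+2f\mu(p+rq)+2(v+vr-1)pq .
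\]
All four terms are nonnegative, so Lemma~\ref{lem:new} applies. We have proved the following.

\begin{theorem}\label{thm:smart}
Let $r\in(0,1)$ and $0<y<Y(r)$. There are two kinds of hardware, both with fixed-cost share at least $y$, and a $\delta>0$, with the following property. Divide power $r$ among steady miners and power $1-r$ among smart miners, in any pieces of size at most $\delta$. The resulting profile is a zero-profit equilibrium with security level $r$, and no newcomer of either kind gains, whatever its size.
\end{theorem}

For example, $Y(0.13)>0.1$. So with fixed-cost shares of at least $10\%$, the coin can run on $13\%$ of its power during LREs. These fill a fraction $1/(1+r^2)>98\%$ of the time, and during them steady miners with $7\%$ of the power form a majority. The $13\%$ attack in the introduction comes from $Y(0.255)>0.15$.

\subsection{Smarter Mining}

The effect does not depend on a mix of hardware. Take $n$ identical miners with $x=1/n$, each using power $rx$ in LREs and $x$ in HREs. A miner who works more in an LRE shortens it, but also makes the next HRE harder. We choose costs at which these effects balance its small direct profit or loss in the LRE:
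\[
v=1+e,\qquad e=\frac{1-2r-r^2}{n(1+r^2)+2r(1-r)},\qquad f=\frac{r(2-v-vr)}{1+r^2}.
\]
Then $|e|\le1/n$ and $f=G(r)+O(1/n)$. Substitution shows that
\begin{equation}\label{eq:balance}
f-(n-1)re=(f+v)r^2 .
\end{equation}
Below, $n$ is large, and all estimates are uniform for $r$ in a compact subset of $(0,1)$.

\paragraph{Profits and best responses.}
A miner earns $x(1-vr)+x(1-v)$ per cycle, so its rate is $g=fx$. It faces $B_L=(1-x)r$ and $B_H=1-x$, and $g\le vB_L$. As in \eqref{eq:partials}, $\partial W_g/\partial p=1-r+O(1/n)>0$, so we may take $p=x$ and $a=1$. By \eqref{eq:balance},
\[
W_g(x,q)=x-e-\frac{g-eB_L}{b}-(g+vx)b
=x-e-(g+vx)\Bigl(\frac{r^2}{b}+b\Bigr).
\]
This is largest at $b=r$, which is the prescribed choice and gives $0$. By Lemma~\ref{lem:two}, the profile is an equilibrium.

\paragraph{Joining the coin.}
Since $f(1+r^2)=r(1-vr)-re$, the values of $D/\mu$ at $(0,0)$, $(0,\mu)$, $(\mu,0)$ and $(\mu,\mu)$ are
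\[
f(1+r^2),\quad f(1+r^2+2r\mu)+e,\quad 2\mu f-re,\quad 2\mu\bigl(f(1+r)+e+vr\bigr)+(1-r)e .
\]
The first two are positive. The last two increase with $\mu$. At $\mu=1/(2n)$, after multiplication by $n$, they tend to
\[
\frac{r^2(1+r)}{1+r^2}>0\qquad\text{and}\qquad\frac{1-r+r^2+r^3}{1+r^2}>0 .
\]
So no newcomer with $\mu\ge1/(2n)$ gains. For any $\mu$, all four values are at least $-1/n$, so Lemma~\ref{lem:new} applies with $f+1/n$ in place of $f$.

Finally, the fixed-cost share $f/(f+v)$ is continuous in $r$ and equals $Y(r)+O(1/n)$. For $y<y^*$ the roots $r_\pm(y)$ are simple. By the intermediate value theorem, the share is exactly $y$ at some $r$ within $O(1/n)$ of either root.

\begin{theorem}\label{thm:smarter}
Let $0<y<y^*$. For all large $n$, there is a coin with $n$ identical miners of fixed-cost share $y$ in which smarter mining is a zero-profit equilibrium with security level $r_-(y)+O(1/n)$. A newcomer with the same hardware does not gain if its power $\mu$ is at least half that of a miner, and has utility at most $\mu/n$ otherwise. The same holds with $r_+(y)$ in place of $r_-(y)$.
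\end{theorem}

Here $M/M^*=f+v\to1/(1-y)$. For $y=10\%$ and the lower root, the coin has about $11\%$ more hardware than in the honest state, yet for $98\%$ of the time it is protected by about $14\%$ of the honest power.

\section{Coin Security in Every Equilibrium}\label{sec:security}

We now show that small miners cannot do worse. Fix $y\in(0,1)$, and let $\delta$ be sufficiently small in terms of $y$. Throughout this section we fix a viable equilibrium with $x_i\le\delta$ and $y_i\ge y$ for all $i$. Our goal is to show that $\sigma=1$ or $Y(\sigma)\ge y-O(\delta)$.

There are two obstacles. A small miner can be dominant in an epoch in which nearly everyone else is idle, so we cannot simply treat miners as price takers. Also, breaking even is a condition on averages, and by itself it allows occasional very deep drops. We handle both by comparing the deepest drop with a drop that is forced by the break-even condition.

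Write $\gamma_i=g_i/x_i$, $c_i=\gamma_i+v_i$ and $\kappa=y/(1-y)$. Viability gives $\gamma_i\ge f_i>0$. Hence the coin never halts, and
\begin{equation}\label{eq:viable}
\gamma_i\ge\kappa v_i,\qquad\text{equivalently}\qquad c_ix_i\le g_i/y .
\end{equation}

\subsection{Best Responses}

In this subsection, asymptotic notation refers to $K\to\infty$ in the fixed equilibrium. Let $T_K=\sum_{k\le K}t_k$ and $\ell_i[k]=\pi_i[k]-g_it_k$. From $t\ge1+\ln t$ we get $T_K\ge K$. Since $\sum_i\pi_i[k]\le1$, $\pi_i[k]\le1$ and $g_i>0$, it follows that
\begin{equation}\label{eq:basic}
\sum_ig_i\le1,\qquad T_K=O(K),\qquad\sum_{k\le K}\ell_i[k]=o(K).
\end{equation}

\paragraph{Local improvements are rare.}
Changing $z_i[k]$ affects only the terms $k$ and $k+1$ of the sequence $\ell_i$. Call epoch $k$ \emph{$\xi$-improvable} if some miner can raise $\ell_i[k]+\ell_i[k+1]$ by at least $\xi$ in this way, keeping $h_k>0$.

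Suppose that for some $\xi>0$ these epochs are not negligible. Then one miner $i$ can improve a non-negligible set of epochs of one parity. These changes do not interact, so it can make all of them. By \eqref{eq:basic}, the new play has $\sum_{k\le K}\ell'_i[k]\ge\alpha K$ for some $\alpha>0$ and infinitely many $K$. For these $K$ we have $g_iT'_K\le\sum_{k\le K}\pi_i'[k]\le K$, so the ratio in \eqref{eq:rate} is at least $(1+\alpha)g_i$. This contradicts equilibrium. Hence \emph{for every $\xi>0$, the $\xi$-improvable epochs are negligible}.

\paragraph{The security level is positive.}
Choose $\beta>0$ with $2\beta\le x_i$ and $v_i\beta\le g_i$ for all $i$. Fix an integer $R\ge1$ and an epoch with $h_k\le\beta$. Put $\theta=\min(t_k,R)$ if $h_{k-1}\le\beta$, and $\theta=0$ otherwise. We claim that $t_{k+1}\ge\theta+1$ unless $k$ is $1/(4R)$-improvable.

Suppose $t_{k+1}<\theta+1$. As $n\ge1/\delta$, some miner has $s_i[k]+g_i\le2\delta$. Let it raise its power by $\lambda h_k$, where $\lambda=1/R$. This is feasible because $2\beta\le x_i$. The improvement, divided by $\lambda$, is
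\begin{equation}\label{eq:gain}
\frac{(1-s_i[k])(1-v_ih_{k-1})+g_it_k}{1+\lambda}-v_is_i[k+1]h_k-g_it_{k+1}.
\end{equation}
We have $g_it_k-v_ih_{k-1}\ge g_i(\theta-1)$. Indeed, the left side equals $(g_i-v_ih_k)t_k\ge0$, and it is at least $g_it_k-g_i$ when $h_{k-1}\le\beta$. So \eqref{eq:gain} is at least
\[
\frac{1-s_i[k]-g_i}{2}+(1-\lambda)g_i\theta-g_i-g_i(\theta+1)\ge\frac12-\delta-3g_i\ge\frac12-7\delta\ge\frac14 ,
\]
which proves the claim.

If $h_k\le\beta$ and none of $k,\dots,k+R-1$ is $1/(4R)$-improvable, induction now gives $h_{k+j}\le\beta$ and $t_{k+j}\ge j$ for $1\le j\le R$. Thus at most $T_{K+R}/R+o(K)$ of the first $K$ epochs have $h_k\le\beta$. Since $T_K=O(K)$ and $R$ is arbitrary, these epochs are negligible. So $\sigma\ge\beta>0$.

\paragraph{Patterns.}
We remove the negligible exceptions by passing to the minimal center of attraction, a standard object in dynamics~\cite{Sig}. Give the space of two-sided profiles $(\prod_i[0,x_i])^{\mathbb Z}$ the product topology, in which it is compact. Extend the equilibrium arbitrarily to $k\le0$, and let $z^{(k)}$ be its shift by $k$ epochs. A two-sided profile is a \emph{pattern} if each of its neighborhoods contains $z^{(k)}$ for a non-negligible set of $k\ge1$.

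The set $\Omega$ of patterns is closed and invariant under shifts. Every open set $U\supseteq\Omega$ contains $z^{(k)}$ for all but a negligible set of $k$. This is because the compact complement of $U$ is covered by finitely many open sets, each visited negligibly often. It follows that $\Omega$ is nonempty, and that the minimum of $h_k$ over all patterns and epochs is exactly $\sigma$. In particular, $t_k$, $s_i$, $\pi_i$ and $\ell_i$ are defined and continuous near $\Omega$, and $\sigma\le t_k\le1/\sigma$ in every pattern. The numbers $g_i$ remain those of the equilibrium.

No epoch of a pattern is $2\xi$-improvable for any $\xi>0$. Otherwise, by continuity, a non-negligible set of actual epochs would be $\xi$-improvable. So the first-order conditions hold exactly. Letting $\lambda\to0$ from either side in \eqref{eq:gain}, we get the following in every pattern.
\begin{align}
i\text{ active in }k:\quad&(1-s_i[k])(1-v_ih_{k-1})+g_it_k\ \ge\ (g_i+v_iz_i[k+1])\,t_{k+1},\label{eq:A}\\
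i\text{ not full in }k:\quad&(1-s_i[k])(1-v_ih_{k-1})+g_it_k\ \le\ c_ix_i\,t_{k+1}.\label{eq:N}
\end{align}
In \eqref{eq:N} we also used $g_i+v_iz_i[k+1]\le c_ix_i$.

Patterns also control average profits. Suppose that for some numbers $A$ and $E$,
\begin{equation}\label{eq:avg}
\sum_{k=1}^L\pi_i[k]\le Ax_i\sum_{k=1}^Lt_k+E\qquad\text{for all patterns and all }L .
\end{equation}
If $\gamma_i>A$, then for a large $L$ we have $\sum_{k=1}^L\ell_i[k]<-1$ on $\Omega$, and hence on an open set containing $\Omega$. Since $\ell_i\le1$ always, the actual play satisfies $\sum_{k\le K}\sum_{j=1}^L\ell_i[k+j]\le-K+o(K)$. This contradicts \eqref{eq:basic}.

\begin{lemma}\label{lem:avg}
If \eqref{eq:avg} holds, then $\gamma_i\le A$.
\end{lemma}

\subsection{The Deepest Drop}

From here on we work with patterns, and assume $\sigma<1$. Constants in $O(\cdot)$ depend only on $y$. Let $*$ denote a miner with the largest variable cost. A \emph{bottom} is an epoch $k$ of a pattern with $h_k=\sigma$. At a bottom, $t_{k+1}\le1$. A number $b$ is a \emph{follower} if some pattern has an epoch $j$ with $h_{j-1}=1$ and $h_j=b$.

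\paragraph{Step 1: Profits per unit of power are bounded.}
By \eqref{eq:viable} and \eqref{eq:basic}, $\sum_ic_ix_i\le1/y$. So the miners with $c_i\le2/y$ hold at least half of the power. Suppose $h_{k-1}\le y/4$ and $t_{k+1}\le2$. If one of these miners is not full in $k$, then \eqref{eq:N} gives $(1-s_i[k])/2\le4\delta/y$, so $s_i[k]>1/2$. At most one miner has such a share, and therefore $h_k\ge1/2-\delta\ge1/4$. Adding terms for the cases $h_{k-1}>y/4$ and $t_{k+1}>2$, we see that every epoch satisfies
\[
\frac1{h_k}\le4+\frac{4t_k}{y}+\frac1{2h_{k+1}} .
\]
Sum over $1\le k\le L$, and use $L\le\sum_kt_k+\ln(1/\sigma)$, which follows from $t\ge1+\ln t$. We get
\begin{equation}\label{eq:price}
\sum_{k=1}^L\frac1{h_k}\le\frac{16}{y}\sum_{k=1}^Lt_k+E,
\end{equation}
with $E$ independent of $L$ and of the pattern. Since $\pi_i[k]\le x_i/h_k$, Lemma~\ref{lem:avg} gives $\gamma_i\le16/y$. Hence $c_i\le C_1\triangleq16/y^2$ and $g_i=O(\delta)$ for all miners.

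\paragraph{Step 2: Some follower is not tiny.}
We first note that
\begin{equation}\label{eq:reset}
1-v_*h_{k-1}>2C_1\delta\,t_{k+1}\quad\Longrightarrow\quad h_k=1 .
\end{equation}
Indeed, under this hypothesis \eqref{eq:N} shows that a miner who is not full has share above $1/2$. There is at most one such miner, so $h_k\ge1-\delta$, and then there is none. Applying \eqref{eq:reset} at a bottom gives $v_*\ge1-2C_1\delta\ge1/2$.

Let $\Lambda=65/y^2$, and suppose all followers are below $1/\Lambda$. Consider an epoch with $1-v_*h_{k-1}>y/2$. If $t_{k+1}\le\Lambda$, then \eqref{eq:reset} gives $h_k=1$, so $h_{k+1}\ge1/\Lambda$ is a follower. Hence $t_{k+1}>\Lambda$, and
\[
\frac{\pi_*[k]}{x_*}\le\frac1{h_k}\le\frac1{\Lambda h_{k+1}} .
\]
In every other epoch $v_*h_{k-1}\ge1-y/2$, and
\[
\frac{\pi_*[k]}{x_*}\le\frac{y}{2h_k}\le\frac{y}{2-y}\,v_*t_k .
\]
By \eqref{eq:viable}, \eqref{eq:price} and Lemma~\ref{lem:avg},
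\[
\frac{y}{1-y}\,v_*\le\gamma_*\le\frac{y}{2-y}\,v_*+\frac{16}{y\Lambda}.
\]
The two coefficients of $v_*$ differ by at least $y/2$. So $y/4\le16y/65$, which is false. Thus some follower is at least $1/\Lambda$.

\paragraph{Step 3: A bound on $\sigma$ that depends only on $y$.}
Take a follower $b\ge1/\Lambda$, at epoch $j$ of one pattern, and a bottom $k$ of a possibly different pattern. Below, the letters $j$ and $k$ also indicate which pattern is meant.

Suppose $\sigma<b/2$. Then $b-\sigma>\delta$, so at least two miners have $z_i[j]>z_i[k]$. Choose one of them with $s_i[k]\le1/2$. It is active in $j$ and not full in $k$. Since $s_i[j]\le\Lambda\delta\le1/2$ and $t_j\le\Lambda$, condition \eqref{eq:A} gives $v_i\le1+2\Lambda g_i$. At the bottom, \eqref{eq:N} and \eqref{eq:viable} give
\[
(1-s_i[k])(1-v_ih_{k-1})+g_it_k\le g_i/y .
\]
The first term is at least $-2\Lambda g_i$, so $t_k\le2\Lambda+1/y$. The second term is positive, so $v_ih_{k-1}\ge1-2g_i/y$, and hence $h_{k-1}\ge1/2$. As $\sigma=h_{k-1}/t_k$, we obtain
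\[
\sigma\ge\sigma_0\triangleq\frac1{4\Lambda+2/y}.
\]
This bound also holds when $\sigma\ge b/2$.

Consequently, all shares in all patterns are at most $\delta/\sigma_0\le1/2$, and all epoch lengths are at most $1/\sigma_0$. Put $\varepsilon=2C_1\delta/\sigma_0=O(\delta)$. Then $v_*\ge1-\varepsilon$ by Step~2, and \eqref{eq:N} gives
\begin{equation}\label{eq:full}
v_ih_{k-1}<1-\varepsilon\quad\Longrightarrow\quad i\text{ is full in }k .
\end{equation}

\paragraph{Step 4: A sharp comparison.}
We show that every follower $b$ satisfies
\begin{equation}\label{eq:compare}
\sigma\ge\min(b,\sqrt y)-O(\delta).
\end{equation}
First, $\pi_*[k]\le x_*(1/\sigma-v_*)^+t_k$ in every epoch. So Lemma~\ref{lem:avg} and \eqref{eq:viable} give $v_*\sigma\le1-y<1-\varepsilon$. By \eqref{eq:full}, every bottom $k$ has $h_{k+1}=1$, and thus $t_{k+1}=\sigma$.

We may assume $b>\sigma$. Let $b$ occur at epoch $j$, let $k$ be a bottom, and choose a miner with $z_i[j]>z_i[k]$. Put
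\[
\rho=\frac{c_ix_i}{g_i},\qquad\rho'=\frac{g_i+v_iz_i[j+1]}{g_i},\qquad\text{so that}\quad1\le\rho'\le\rho\le\frac1y .
\]
Apply \eqref{eq:A} at $j$, using $t_j=1/b$, $t_{j+1}\ge b$ and $s_i[j]=O(\delta)$. This gives
\[
v_i-1\le g_i\Bigl(\frac1b-\rho'b+O(\delta)\Bigr).
\]
In particular $v_i\le1+O(\delta)$. The miner is not full in $k$, so \eqref{eq:full} gives $h_{k-1}\ge1-O(\delta)$. Now \eqref{eq:N} at $k$ gives
\[
v_i-1\ge v_ih_{k-1}-1\ge g_i\Bigl(\frac1\sigma-\rho\sigma-O(\delta)\Bigr).
\]
Combining the two bounds and dividing by $g_i$,
\[
\frac1\sigma-\rho\sigma\le\frac1b-\rho'b+O(\delta).
\]
If the miner is full in $j+1$, then $\rho'=\rho$. The function $q\mapsto1/q-\rho q$ has derivative at most $-1$, so $\sigma\ge b-O(\delta)$. If it is not full in $j+1$, then \eqref{eq:full} gives $b\ge1-O(\delta)$, and so $1/\sigma-\sigma/y\le O(\delta)$. The function $q\mapsto1/q-q/y$ vanishes at $\sqrt y$ and has derivative at most $-1$, so $\sigma\ge\sqrt y-O(\delta)$. This proves \eqref{eq:compare}.

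\paragraph{Step 5: Paying the fixed costs.}
Call epoch $j$ a \emph{dip} if $v_*h_j<1-\varepsilon$. By \eqref{eq:full}, the epoch after a dip has power $1$. That epoch is not a dip, because $v_*\ge1-\varepsilon$. So dips are never adjacent.

If epoch $k$ does not follow a dip, then $v_*h_{k-1}\ge1-\varepsilon$, and
\begin{equation}\label{eq:single}
\pi_*[k]/x_*\le\varepsilon/h_k\le2\varepsilon v_*t_k .
\end{equation}
For a dip $j$ with $h_j=q$, we have
\[
\pi_*[j+1]/x_*=1-v_*q\le1-q+\varepsilon,\qquad v_*(t_j+t_{j+1})\ge(1-\varepsilon)(1/q+q).
\]
The ratio of these two quantities is at most $(G(q)+\varepsilon/2)/(1-\varepsilon)\le G(q)+2\varepsilon$. Adding \eqref{eq:single} for the dip itself,
\begin{equation}\label{eq:pair}
(\pi_*[j]+\pi_*[j+1])/x_*\le(G(q)+4\varepsilon)\,v_*(t_j+t_{j+1}).
\end{equation}

Let $\kappa'=\kappa-5\varepsilon>0$ and $I=\{q\in(0,1):G(q)>\kappa'\}$. Split each pattern into pairs, each consisting of a dip and its successor, and the remaining single epochs. Suppose every pattern has at most one dip with power in $I$. Then \eqref{eq:single}, \eqref{eq:pair} and Lemma~\ref{lem:avg} give $\gamma_*\le(\kappa-\varepsilon)v_*$, contrary to \eqref{eq:viable}. So some pattern has two dips $j_1<j_2$ with power in $I$.

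In particular $I$ is nonempty. Let $y'=\kappa'/(1+\kappa')$, so that $y-5\varepsilon\le y'<y$. Then $I=\{q\in(0,1):Y(q)>y'\}=(q_-,q_+)$, where $q_\pm=r_\pm(y')$. We have $\sigma\le h_{j_1}<q_+$. Also $q_-\le\sqrt y$, because $q_-q_+=y'$.

Next, some follower exceeds $q_-$. Suppose not. We know $h_{j_1+1}=1$, so $h_{j_1+2}\le q_-<h_{j_1}$. Hence $j_1+2$ is a dip and $h_{j_1+3}=1$. Continuing in this way, the power alternates forever between $1$ and values at most $q_-$. This contradicts $h_{j_2}\in I$.

Applying \eqref{eq:compare} to this follower, we conclude that $q_--O(\delta)\le\sigma<q_+$. The function $Y$ is Lipschitz on $[0,1]$, so $Y(\sigma)\ge y'-O(\delta)\ge y-O(\delta)$, as required.

\paragraph{The role of new miners.}
If $\sigma<1$, then $f_*+v_*\ge v_*/(1-y)\ge(1-\varepsilon)/(1-y)>1$, so the coin is overcrowded. If instead $\sigma=1$, all miners are always full in every pattern. Lemma~\ref{lem:avg} then gives $0<f_i\le\gamma_i\le(1-v_i)^+$ for all $i$, so the coin is not overcrowded. This completes the proof of our main result.

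\begin{theorem}\label{thm:main}
For every $y\in(0,1)$ there are $\delta_0,C>0$ with the following property. Consider any viable equilibrium in which every miner has power at most $\delta\le\delta_0$ and fixed-cost share at least $y$. If the coin is not overcrowded, then $\sigma=1$. If it is overcrowded, then $\sigma<1$ and
\[
y\le\frac{\sigma(1-\sigma)}{1+\sigma}+C\delta .
\]
\end{theorem}

For $y>3-2\sqrt2$ and small enough $\delta$, the inequality cannot hold, so every viable equilibrium has $\sigma=1$. For $y<3-2\sqrt2$, either $\sigma=1$ or
\[
r_-(y)-O(\delta)\le\sigma\le r_+(y)+O(\delta).
\]
Theorem~\ref{thm:smart} attains every level strictly between the roots, and Theorem~\ref{thm:smarter} comes within $O(\delta)$ of each root with $\delta=1/n$. So the set of possible security levels is determined exactly as $\delta\to0$. The table shows its endpoints. The upper one says that persistent idling by small miners cannot be arbitrarily mild.

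\begin{center}
\begin{tabular}{l|ccccc}
Fixed-cost share $y$ & $1\%$ & $5\%$ & $10\%$ & $15\%$ & $\to y^*$\\ \hline
Lowest security level $r_-(y)$ & $1.0\%$ & $5.6\%$ & $13.0\%$ & $25\%$ & $41.4\%$\\
Highest level with idling $r_+(y)$ & $98.0\%$ & $89.4\%$ & $77.0\%$ & $60\%$ & $41.4\%$
\end{tabular}
\end{center}

\section{Discussion}\label{sec:disc}

Keeping miners small does not rule out smart mining. What limits it is the fixed cost of the hardware. Since $r_-(y)=y+O(y^2)$, a coin of sufficiently small miners with a low fixed-cost share $y$ can count on only about a fraction $y$ of its machines.

Our results describe which states can last, and do not say which one a coin reaches. With identical hardware and $M=M^*$, honest mining is also an equilibrium of small miners. This follows from Lemma~\ref{lem:two} and \eqref{eq:partials} with $r=1$ and $v=1-y$. Still, the overcrowding in Theorem~\ref{thm:smarter} is modest. It is about what results if the reward of an honestly mined coin falls by a fraction $y$ and the hardware stays in place.

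Three restrictions deserve mention. First, Theorem~\ref{thm:main} fixes $y$ and takes $\delta$ small, with constants that we have not optimized, so it does not cover large pools. Second, it concerns schedules chosen in advance. Our constructions remain Nash equilibria when miners may react to history, since a deviation against fixed schedules is itself a schedule. We make no claim about further equilibria that are sustained by threats. Third, Bitcoin caps each difficulty change at a factor of $4$. For $r>1/4$, neither our profiles nor a deviation by one small miner reaches the cap. So they remain zero-profit equilibria under it, and every $y<y^*$ admits such an $r$. The exact security levels under a cap, and under other difficulty rules, remain open.

\end{document}
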